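# The Price of Compression on Time-Varying Expanders: Near-Tight Worst-Case Bounds for Span Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how far the guarantees of DoCoM (Yau and Wai, 2023) extend to time-varying graphs. We consider span algorithms, which combine gradients and compressed messages linearly with arbitrary adaptive coefficients. Future graphs are not announced, the $\delta$-contractive compressor may vary between messages, and the dimension is unrestricted.

In this model, finding an $\epsilon$-stationary point with $n$ agents takes $\Omega(n/(\delta\epsilon^2))$ rounds in the worst case, even with exact gradients and a bounded-degree expander in every round. The bound holds for deterministic algorithms when $\delta$ is bounded away from 1, and for randomized algorithms when $\delta$ is below an absolute constant. Neither compression nor a changing graph causes the factor $n$ alone. For a fixed spectral gap, a variance-reduced algorithm matches the bound up to logarithms with optimal sample complexity. Finally, with exact gradients and relative compression error at most $c/\log n$, randomization lowers the cost per unit of $\epsilon^{-2}$ to $\widetilde O(\sqrt n)$.

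## 1 Introduction

DoCoM combines compressed gossip, gradient tracking and hybrid variance reduction. On a fixed graph it attains the rate $O((nT)^{-2/3})$, and the spectral gap $\rho$ and compression parameter $\delta$ affect only transient terms. Yau and Wai leave time-varying graphs as an open problem.

Existing results suggest that the extension should be cheap. Compression alone costs about $1/\delta$ rounds per gradient step, and a changing graph alone costs about $1/\rho$. We therefore ask:

*When both are present, is the cost of a gradient step still controlled by $\delta$ and $\rho$? If not, what is it?*

We answer these questions for span algorithms under worst-case graphs and compressors.

- For every $\delta<1$ and fixed $\rho<1$, deterministic algorithms need $\Omega((1-\delta)^2n/\delta)$ rounds per step. This remains true if all agents pool their vectors for free at the end.
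- For $\delta\le10^{-7}$ and $\rho\le1/30$, randomized algorithms need $\Omega(n/\delta)$ rounds per step.
- For fixed $\rho$, we give an algorithm using $\widetilde O(n/\delta)$ rounds per step. Where the bounds match, the optimal transient time is $\widetilde\Theta(n^5/\delta^3)$, compared with $\widetilde O(n^2/\delta^3)$ on a fixed expander.
- The first bound fails for randomized algorithms. With exact gradients and very mild compression, sampling agents reduces the cost to $\widetilde O(\sqrt n)$.

**Table 1.** Rounds per unit of $L\Delta/\epsilon^2$ with exact gradients.

| Result | Graph | Compression | Rounds |
|---|---|---|---|
| Islamov et al. (2024) | fixed | yes | $O(1/(\delta\rho^3))$ |
| Huang et al. (2022) | server | yes | $\widetilde\Theta(1/\delta)$ |
| Huang and Yuan (2022) | varying | no | $\widetilde\Theta(1/\rho)$ |
| Theorem 1, deterministic | varying, fixed $\rho<1$ | $\delta<1$ | $\Omega((1-\delta)^2n/\delta)$ |
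| Theorem 2, randomized | varying, $\rho\le1/30$ | $\delta\le10^{-7}$ | $\Omega(n/\delta)$ |
| Theorem 3, deterministic | varying | any $\delta$ | $\widetilde O(n/(\delta\rho^2))$ |
| Theorem 4, randomized | varying | relative error $\le c\rho/\log n$ | $\widetilde O(\sqrt n/\rho)$, after start-up |

**Related Works.** CHOCO-SGD (Koloskova et al., 2019), DoCoM and MoTEF (Islamov et al., 2024) use contractive compressors on fixed graphs. TiCoPD (Liu et al., 2025) handles random graphs by keeping reference copies on each link. Our upper bound combines this device with the repeated residual compression of Huang et al. (2022).

The closest lower bounds are those of Huang et al. (2022) and Huang and Yuan (2022), proved for zero-respecting algorithms. Neither grows with $n$ when $\delta$ and $\rho$ are fixed. Yarmoshik and Klimenko (2026) use expanders in lower bounds without compression.

We follow Scaman et al. (2017) in using a span model and in splitting a chain function between two groups of agents. An adversary that offers only unhelpful edges appears in work on token dissemination (Kuhn et al., 2010; Dutta et al., 2013). Here the agents may send arbitrary linear combinations, so we track subspaces instead of tokens.

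**Notations.** $P_R$ is the orthogonal projection onto $R$, and $J=\mathbf 1\mathbf 1^\top/n$. A bar denotes an average over agents. The notation $\widetilde O$ hides logarithms of the problem parameters.

## 2 Problem Setup & Background

The agents start at $0$ and minimize $f=\frac1n\sum_i f_i$ over $\mathbb R^d$, where $f(0)-\inf f\le\Delta$. Put $G_0=\frac1n\sum_i\|\nabla f_i(0)\|^2$.

**Assumption 1.** Samples are independent. The gradients $\nabla f_i(x;\xi)$ are unbiased, have variance at most $\sigma^2$, and satisfy
$$\mathbb E\|\nabla f_i(x;\xi)-\nabla f_i(y;\xi)\|^2\le L^2\|x-y\|^2.$$

**Assumption 2.** The matrix $W^t$ of round $t$ is symmetric, nonnegative and doubly stochastic, with $\|W^t-J\|\le1-\rho$. It may depend on the past. Agents $i\ne j$ are neighbours when $W^t_{ij}>0$.

**Assumption 3.** Conditionally on the past, each compression call satisfies
$$\mathbb E\|\mathcal Q(x)-x\|^2\le(1-\delta)\|x\|^2\qquad\forall x\in\mathbb R^d.\tag{1}$$
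The operator may differ between calls and may depend on the current graph.

**Definition (span algorithm).** Agent $i$ holds a subspace $\mathcal S_i$, initially $\{0\}$. Round $t$ has three steps.

1. Each agent chooses up to two points of $\mathcal S_i$, draws one sample, and adds the corresponding gradients to $\mathcal S_i$.
2. $W^t$ is announced.
3. Each agent chooses up to twice as many vectors of $\mathcal S_i$ as it has neighbours. Each vector is compressed, and the output is added to the subspaces of the sender and all its neighbours.

All choices may depend on everything any agent has observed. The output may be any point of $\mathcal S=\mathcal S_1+\dots+\mathcal S_n$. The algorithm is *deterministic* if it tosses no coins of its own.

This class allows unlimited memory, per-link error feedback, momentum and adaptive step sizes. It excludes operations on individual coordinates, such as rounding to a common grid or reading a sparsifier's mask. Our lower bounds do not cover such methods, graph schedules known in advance, or a particular compressor such as top-$k$.

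**DoCoM.** DoCoM is a span algorithm with two rounds per iteration. On a fixed graph, Yau and Wai bound its expected squared gradient norm by
$$O\left(\frac{L\Delta+\sigma^2}{(nT)^{2/3}}+\frac{n\overline G_0}{\delta^2\rho^4T}+\frac{\sigma^2n^{5/3}}{\delta^3\rho^6T^{4/3}}\right),\tag{2}$$
where $\overline G_0=G_0$ for exact gradients. Each of its messages corrects the errors in earlier ones. A new neighbour has not heard those earlier messages, and our lower bounds exploit this.

## 3 Main Results

### 3.1 Lower Bounds

**Theorem 1.** For each $\rho\in(0,1)$ there are $c>0$ and an integer $D$ with the following property. Let $\delta\in(0,1)$, let $n\ge1/(c(1-\delta))$ be even, and let $\epsilon^2\le c(1-\delta)L\Delta$. For every deterministic span algorithm, there is an instance of Assumptions 1–3, with exact gradients and $D$-regular graphs, on which $\|\nabla f(x)\|>\epsilon$ for all $x\in\mathcal S$ after
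$$T\le c(1-\delta)^2\,\frac n\delta\cdot\frac{L\Delta}{\epsilon^2}\quad\text{rounds}.$$

**Theorem 2.** There is an absolute $c>0$ with the following property. Let $\delta\le10^{-7}$ and $\rho\le1/30$, let $n\ge1/c$ be even, and let $\epsilon^2\le cL\Delta$. There are fixed functions with exact gradients, and a rule choosing cubic graphs and compressors from the past, that satisfy Assumptions 1–3 and defeat every randomized span algorithm: surely, $\|\nabla f(x)\|>\epsilon$ for all $x\in\mathcal S$ after $T\le cnL\Delta/(\delta\epsilon^2)$ rounds.

In both constructions, (1) holds without the expectation and $G_0=O(\epsilon^2)$. The dimension is polynomial in the parameters for Theorem 1 and exponential for Theorem 2.

### 3.2 A Matching Algorithm

The algorithm uses the following averaging routine with accuracy $\zeta\in(0,1)$.

**Routine $\mathrm{Avg}_\zeta$.** Set
$$R=\left\lceil\frac2\delta\log\frac{16\sqrt n}{\rho\sqrt\zeta}\right\rceil,\qquad M=\left\lceil\frac{4nR}\rho\right\rceil,\qquad K=\left\lceil\frac4\rho\log\frac2{\sqrt\zeta}\right\rceil.$$
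Run $K$ windows of $M$ rounds. In each window:

1. Freeze the vectors $x_i$ and reset all $\hat x_{i\to j}$ to $0$.
2. At each of the first $R$ meetings of $i$ and $j$, agent $i$ sends $\mathcal Q(x_i-\hat x_{i\to j})$, and both add it to $\hat x_{i\to j}$.
3. Call a pair *kept* if it met at least $R$ times. With $\overline W$ the window's average matrix, update
$$x_i\leftarrow x_i+\sum_{j:\,\{i,j\}\text{ kept}}\overline W_{ij}(\hat x_{j\to i}-\hat x_{i\to j}).$$

The outer loop uses the same hybrid estimator as DoCoM (Cutkosky and Orabona, 2019; Tran-Dinh et al., 2021). Let $x_i^0=0$, and let $v_i^0$ average $b_0$ stochastic gradients at $0$. Stacking the agents' vectors as rows, iterate
$$\begin{aligned}X^{s+1}&=\mathrm{Avg}_\zeta(X^s-\eta V^s),\\ v_i^{s+1}&=(1-\beta)v_i^s+\frac1b\sum_{l=1}^b\big[\nabla f_i(x_i^{s+1};\xi_{i}^{s,l})-(1-\beta)\nabla f_i(x_i^s;\xi_i^{s,l})\big].\end{aligned}\tag{3}$$

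**Theorem 3.** Under Assumptions 1–3, let $\epsilon^2\le L\Delta$. With the parameters of Section 4.4, a uniformly random iteration $\mathsf s$ of (3) satisfies $\frac1n\sum_i\mathbb E\|\nabla f(x_i^{\mathsf s})\|^2\le\epsilon^2$. The number of rounds is
$$O\left(\frac{L\Delta\sigma}{n\epsilon^3}+\frac{\sigma^2}{n\epsilon^2}\right)+\widetilde O\left(\frac n{\delta\rho^2}\cdot\frac{L\Delta}{\epsilon^2}\right).$$

The only coin in this algorithm selects the output. Theorem 1 applies to it, since that theorem covers every point of $\mathcal S$.

**Optimal Round Complexity.** Arjevani et al. (2023) prove that, under Assumption 1 and for $\epsilon^2\le cL\Delta$, every randomized algorithm that queries each sample at two points needs $\Omega(L\Delta\sigma\epsilon^{-3}+\sigma^2\epsilon^{-2})$ samples. Give their instance to all agents, who draw $n$ samples per round in total. Together with Theorems 1–3, this shows that for fixed $\rho$, large even $n$ and small $\epsilon$, the optimal round complexity is
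$$\widetilde\Theta\left(\frac{L\Delta\sigma}{n\epsilon^3}+\frac{\sigma^2}{n\epsilon^2}+\frac{nL\Delta}{\delta\epsilon^2}\right).\tag{4}$$
This holds for deterministic span algorithms when $\rho<1$ and $\delta$ is bounded away from 1. It holds for randomized ones in the range of Theorem 2.

**Impacts of Network Topology and Compressor.** The factor $n$ requires both ingredients. On a fixed graph, the proof of Theorem 3 works with $M=R$, because every link is kept. If $\delta=1$, it works with $M=R=1$. In either case $n/(\delta\rho^2)$ becomes $1/(\delta\rho)$.

**Transient Time.** Normalize $L\Delta\asymp\sigma^2$. The first term of (4) dominates once $\sigma/\epsilon\gtrsim n^2/\delta$. Linear speedup therefore begins after $\widetilde\Theta(n^5/\delta^3)$ rounds, against $\widetilde O(n^2/\delta^3)$ on a fixed expander.

In particular, (2) does not carry over. Fix $\delta,\rho$ as in Theorem 2, and take $L=\Delta=\sigma=1$ and $T=n^4$. Theorem 2 forces squared gradient norm $\Omega(n^{-3})$, whereas (2) would give $O(n^{-10/3})$.

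**PL Condition.** The same slowdown affects linear convergence. Strongly convex functions satisfy the PL condition, so it suffices to treat them.

**Corollary 1.** Take $n,\delta,\rho$ as in Theorem 1, and let $\kappa=L/\mu\ge1/(c(1-\delta))$. For every $T$ and every deterministic span algorithm, there is an instance with $L$-smooth, $\mu$-strongly convex quadratics $f_i$ on which, after $T$ rounds,
$$\frac{f(x)-f^\star}{f(0)-f^\star}\ge\frac c\kappa\exp\left(-\frac{\delta T}{c(1-\delta)^{3/2}\,n\sqrt\kappa}\right)\qquad\forall x\in\mathcal S.$$
The same holds for randomized span algorithms in the range of Theorem 2.

### 3.3 Randomization under Mild Compression

**Theorem 4.** Let Assumptions 1–2 hold with $\sigma=0$ and $n\ge2$. Suppose that (1) holds without the expectation and that $\sqrt{1-\delta}\le c\rho/\log n$, for a small absolute $c>0$. Then a randomized span algorithm finds, at agent 1, a point with $\mathbb E\|\nabla f(x)\|^2\le\epsilon^2$ in
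$$\widetilde O\big(\rho^{-1}(n+\sqrt n\,L\Delta/\epsilon^2)\big)\quad\text{rounds}.$$

For fixed $\rho<1$ and $\sqrt{1-\delta}=c\rho/\log n$, Theorem 1 requires $\Omega(nL\Delta/(\epsilon^2\log^4n))$ rounds. Hence the word "deterministic" cannot be deleted from that theorem.

## 4 Proofs

**Proof Outline.** We first study a game in which the compressor keeps agent $i$ orthogonal to a private perturbation $w_i$ of a signal $\mathbf e$. This is possible as long as its neighbours know little about the perturbation. A message reveals only $O(\delta)$ dimensions, so harmless neighbours remain available for order $n/\delta$ rounds. We then build an objective that requires one such game per gradient step.

We use two published facts.

- **Expanders** (Friedman, 2008; Bordenave, 2020). For $D\ge3$ and all large even $n$, there is a $D$-regular graph $G_D$ whose nontrivial adjacency eigenvalues have modulus at most $2\sqrt{D-1}+0.07$. With weights $1/D$, it satisfies Assumption 2 for any given $\rho<1$ if $D$ is large, and for $\rho\le1/30$ if $D=3$.
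- **Packing** (Sauer and Spencer, 1978). If two $n$-vertex graphs have maximum degrees $D,D'$ with $2DD'<n$, one can be relabelled so that they share no edge.

### 4.1 The Shielding Game

Let $E$ be a Euclidean space with a unit vector $\mathbf e$. Let $w_i=\mathbf e+\omega_i$, where the $\omega_i$ are orthogonal to each other and to $\mathbf e$, and $\|\omega_i\|^2\le\lambda$ with $\lambda\ge1$.

Each agent $k$ starts with $R_k=\operatorname{span}\{\mathbf e\}$. In each of $H$ rounds, the adversary chooses a relabelling of $G_D$, and each agent $k$ sends at most $2D$ vectors $m\in R_k$. To each, the adversary replies with $\hat m$ satisfying $\|\hat m-m\|^2\le(1-\delta)\|m\|^2$. The reply is added to the subspaces of $k$ and its neighbours. Thus an agent sees at most $q=2D(D+1)$ replies per round. Zero messages get zero replies and are ignored.

Agent $i$ is **shielded** if both of the following hold throughout the game:

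- every reply it receives from a neighbour is orthogonal to $w_i$;
- whenever it sends $m\perp w_i$, the reply is orthogonal to $w_i$.

Each of the $2DnH$ message slots $\nu$ will have its own unit vector $u_\nu$, unused before that message. The next lemma limits what such a message reveals.

**Lemma 1.** Let $u$ be a unit vector orthogonal to the subspaces $Z,R$ and to the vector $g$. If $R'=R+\operatorname{span}\{g+Bu\}$ with $B>0$, then
$$\|P_ZP_{R'}\|_F^2-\|P_ZP_R\|_F^2\le\frac{\|g\|^2}{\|g\|^2+B^2}.$$

*Proof.* Put $g'=(I-P_R)g$. An orthonormal basis of $R$ extends to one of $R'$ by the normalization of $g'+Bu$. The increase is therefore $\|P_Zg'\|^2/(\|g'\|^2+B^2)$, and $\|P_Zg'\|\le\|g'\|\le\|g\|$. ∎

**Lemma 2.** For every $\delta\in(0,1)$, the adversary can shield all but $n/8$ agents, with $\lambda=8D/(1-\delta)$ and $H=\lfloor c_D(1-\delta)n/\delta\rfloor$, where $c_D>0$ depends only on $D$.

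*Proof.* Let $E$ have orthonormal basis $\mathbf e,z_1,\dots,z_n,(u_\nu)$. Set
$$\theta^2=\frac{1-\delta}{8D},\qquad w_i=\mathbf e-\frac{z_i}\theta,\qquad H=\left\lfloor\frac{\theta^2n}{128Dq\delta}\right\rfloor.$$
Say that $k$ *knows* $i$ if $\|P_{R_k}z_i\|>\theta$. Call $i$ *exposed* if more than $n/(8D)$ agents know it. Both properties persist once they hold. The adversary chooses each graph so that no unexposed agent has a neighbour that knows it. We show below that this is possible.

*Replies.* When $k$ sends $m$ in slot $\nu$, let $I$ be the set of its neighbours that were unexposed at the start of the round. Define
$$m'=m+\theta\sum_{i\in I}\langle w_i,m\rangle z_i,\qquad m''=m'+\sqrt{\frac{1-\delta}{2\delta}}\,\|m'\|\,u_\nu.$$
The reply is the projection of $m$ onto the line through $m''$.

We have $\langle w_i,m''\rangle=0$ for $i\in I$, and $\langle w_k,m''\rangle=\langle w_k,m\rangle$. So every agent that is never exposed is shielded.

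Since $k$ knows no $i\in I$, we have $\theta|\langle w_i,m\rangle|\le2\theta\|m\|$ for these $i$. Hence $\|m'-m\|^2\le\frac{1-\delta}2\|m\|^2$, which gives $\cos^2\angle(m,m')\ge\frac{1+\delta}2$. As $u_\nu$ is orthogonal to $m$ and $m'$,
$$\cos^2\angle(m,m'')=\frac{2\delta}{1+\delta}\cos^2\angle(m,m')\ge\delta.$$
The reply is therefore admissible.

*Graphs.* By Lemma 1 with $Z=\operatorname{span}\{z_i\}$, each reply increases $\sum_i\|P_{R_k}z_i\|^2$ by at most $2\delta$. Each agent therefore knows at most $2\delta qH/\theta^2\le n/(64D)$ agents. Counting pairs shows that at most $n/8$ agents are ever exposed.

Forbid the edge $\{k,i\}$ when $k$ knows $i$ and $i$ is unexposed. The forbidden graph has maximum degree at most $n/(64D)+n/(8D)<n/(2D)$. The packing theorem supplies the next graph, which completes the induction over rounds. ∎

### 4.2 Shielding Every Agent

In Lemma 2, the agents can cooperate to expose a chosen target. To prevent this, we also perturb the perturbations, recursively. The operators below are the creation operators on a truncated Fock space, familiar from free probability.

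**Lemma 3.** For $D=3$ and $\delta\le10^{-7}$, the adversary can shield every agent, with $\lambda=1$ and $H=\lfloor cn/\delta\rfloor$ for an absolute $c>0$.

*Proof.* Set
$$a=100,\qquad\theta=10^{-7},\qquad B^2=\frac1{200\delta}\ge4a^2,\qquad H=\lfloor10^{-7}\theta^2B^2n\rfloor.$$

*The space.* Index an orthonormal basis of $E$ by words. A word consists of at most $H$ agent labels followed by one terminal symbol, which is $\mathbf e$ or some $u_\nu$. Let $\ell_i$ prepend the label $i$, and let it send words that already have $H$ labels to zero. Let $\Pi_i$ project onto the words beginning with $i$.

Messages in round $t$ will involve at most $t-1$ labels. On such vectors the $\ell_i$ are isometries with orthogonal ranges. Also, $\|\ell_i^*x\|=\|\Pi_ix\|$ for all $x$. Define
$$w_i=\sum_{l=0}^H(-1/a)^l\ell_i^l\mathbf e.$$
Then $\|\omega_i\|\le1$. Moreover, $w_i$ is orthogonal to every $u_\nu$ and to the range of $\ell_j$ for $j\ne i$. Cancellation of consecutive terms shows that $w_i\perp m+a\ell_im$ for every message $m$.

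*Replies.* By scaling, assume each message $m_\nu$ is a unit vector. Let $N_\nu$ be its three receivers, and put
$$h_\nu=a\sum_{i\in N_\nu}\ell_im_\nu+Bu_\nu.$$
The reply is the projection of $m_\nu$ onto the line through $m_\nu+h_\nu$. By the orthogonality relations, every agent is shielded. It remains to choose graphs that make the replies admissible.

*Graphs.* Summing over past slots, define
$$\operatorname{load}(k,i)=\sum_{\nu:\,i\in N_\nu}\Big(\|\Pi_km_\nu\|^2+\mathbb 1\{k\text{ sent or received }\nu\}\Big).$$
Call $(k,i)$ *bad* if both $\|\Pi_iP_{R_k}\|_F>\theta$ and $\operatorname{load}(k,i)>\theta^2B^2$.

Since $\|m_\nu+h_\nu-Bu_\nu\|\le1+a\sqrt3\le2a$ and $q=24$, Lemma 1 gives
$$\sum_i\|\Pi_iP_{R_k}\|_F^2\le96a^2H/B^2.$$
Each agent receives at most $18H$ messages, and each message is seen by four agents. Hence $\sum_k\operatorname{load}(k,i)\le90H$.

The first estimate bounds the number of bad pairs with a given first entry, and the second bounds those with a given second entry. Each agent thus belongs to at most $(96a^2+90)H/(\theta B)^2\le n/10$ bad pairs. The packing theorem gives a copy of $G_3$ avoiding all of them.

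*Admissibility.* Let $k$ send a unit vector $m\in R_k$. By induction on the rounds, $m$ has two representations in terms of past slots:
$$m=\gamma\mathbf e+\sum_\nu\alpha_\nu h_\nu=\gamma'\mathbf e+g+\sum_{\nu\text{ seen by }k}\alpha'_\nu h_\nu,\qquad g=\sum_{\nu:\,k\in N_\nu}\alpha'_\nu m_\nu.\tag{5}$$
Indeed, sending adds $h_\nu$ to $R_k$, whereas receiving adds $m_\nu+h_\nu$.

Put $\pi=\|\Pi_km\|$. The second representation gives $\Pi_km=\Pi_kg+a\ell_kg$, so
$$\|g\|\le\pi/(a-1).$$
Reading the coordinates along the $u_\nu$ in (5) gives $\|\alpha\|\le1/B$ and $\|\alpha'\|\le(1+\|g\|)/B\le2/B$.

We claim that every current neighbour $i$ of $k$ satisfies
$$\|\Pi_k\ell_i^*m\|\le a\theta,\qquad\|\ell_i^*m\|\le\|\Pi_ig\|+2a\theta.\tag{6}$$
If $\|\Pi_iP_{R_k}\|_F\le\theta$, then $\|\ell_i^*m\|\le\theta$ and both bounds hold. Otherwise $\operatorname{load}(k,i)\le\theta^2B^2$, because $(k,i)$ is not bad. By (5),
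$$\ell_i^*m=a\sum_{\nu:\,i\in N_\nu}\alpha_\nu m_\nu=\ell_i^*g+a\sum_{\substack{\nu\text{ seen by }k\\i\in N_\nu}}\alpha'_\nu m_\nu.$$
Cauchy–Schwarz, applied to the two expressions in turn, gives (6).

Splitting $m$ into $\Pi_km$ and its orthogonal complement, (6) yields
$$|\langle m,\ell_i^*m\rangle|\le3a\theta+\sqrt{1-\pi^2}\,\|\Pi_ig\|.$$
Over the three neighbours, $\sum_i\|\Pi_ig\|\le\sqrt3\|g\|$. Writing $h$ for the perturbation added to $m$, we obtain
$$\langle m,m+h\rangle\ge1-9a^2\theta-\frac{\sqrt3\,a}{a-1}\,\pi\sqrt{1-\pi^2}\ge1-0.009-0.875>0.1.$$
Finally, $\|m+h\|^2\le4a^2+B^2\le2B^2$. Therefore $\cos^2\angle(m,m+h)\ge1/(200B^2)=\delta$. ∎

### 4.3 Proofs of Theorems 1, 2 and Corollary 1

Work in $E^N$. Write block $r$ of $x$ as $x^{[r]}=s_r\mathbf e+y_r$, where $y_r\perp\mathbf e$. Let $A_r$ be the set of agents whose index has the parity of $r$, and let $P_r\subset A_r$ have size $p=\lceil n/4\rceil$.

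Let $\varphi:\mathbb R^2\to\mathbb R$ be smooth with $\nabla\varphi(0,0)=0$, and let $\mu_0\ge0$. Define
$$f_i(x)=\sum_{r:\,i\in A_r}\left[\mathbb 1\{i\in P_r\}\,\varphi(\tilde s_{r,i},s_r)+\frac\lambda2\|y_r\|^2\right]+\frac{\mu_0}2\|x\|^2,\tag{7}$$
where $\tilde s_{1,i}=1$ and, for $r\ge2$,
$$\tilde s_{r,i}=\langle w_i,x^{[r-1]}\rangle=s_{r-1}+\langle\omega_i,y_{r-1}\rangle.$$
Call the $\varphi$ term of index $r$ *link $r$*. The links of one agent use disjoint pairs of blocks. Hence $f_i$ is $(3C_0\lambda+\mu_0)$-smooth whenever $\|\nabla^2\varphi\|\le C_0$ with $C_0\ge1$.

**Lemma 4.** With the parameters of Lemma 2, for every deterministic span algorithm there are sets $P_r$, graphs and compressors such that $\mathcal S$ vanishes on block $N$ after $(N-1)H$ rounds. With the parameters of Lemma 3, any sets $P_r$ fixed in advance work for every run of every randomized span algorithm.

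*Proof.* Divide time into phases $r=1,\dots,N-1$ of length $H$. In phase $r$, play a new shielding game on block $r$ and transmit the other blocks exactly. Extend each compression call by the identity on inputs whose block $r$ lies outside the sender's $R_k$. Then (1) holds surely on the whole space.

Choose $P_1$ arbitrarily. During phase $r$, answer gradient queries using (7) with all links above $r$ omitted. For these provisional gradients:

- blocks above $r$ vanish if they vanish at the query;
- block $r$ lies in $\operatorname{span}\{\mathbf e,x^{[r]}\}$ for agents in $A_r$;
- block $r$ equals $\mu_0x^{[r]}$ for agents in $A_{r+1}$.

By induction, all vectors vanish above block $r$ during phase $r$. In particular, block $r$ is zero when the phase starts. The block-$r$ components of $\mathcal S_k$ then stay in $R_k$, so the messages are legal moves in the game. For every shielded $i\in A_{r+1}$, the block-$r$ components of $\mathcal S_i$ also stay orthogonal to $w_i$.

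At the end of the phase, at least $3n/8\ge p$ agents of $A_{r+1}$ are shielded. Choose $P_{r+1}$ among them. At every query of phase $r$, each omitted link held by the querying agent had arguments $(0,0)$. The provisional answers were therefore the true gradients of the final functions, and a deterministic algorithm reproduces this run on them.

Under Lemma 3 every agent is shielded, so the sets need not depend on the run. ∎

**Proof of Theorems 1 and 2.** Take $\mu_0=0$ and use the link of Carmon et al. (2020):
$$\varphi(s,s')=\Psi(-s)\Phi(-s')-\Psi(s)\Phi(s').$$
Here $\Psi(s)=\exp(1-(2s-1)^{-2})$ for $s>1/2$ and $\Psi(s)=0$ otherwise, while $\Phi(s)=\int_{-\infty}^s\exp((1-t^2)/2)\,dt$.

By their Lemmas 1 and 2, $\varphi$ and its first two derivatives are bounded by an absolute constant $C_0\ge1$. Moreover, the function $F(s)=\sum_{r=1}^N\varphi(s_{r-1},s_r)$, with $s_0=1$, satisfies $\|\nabla F(s)\|_\infty>1$ whenever $s_N=0$.

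Let $n\ge256C_0^2$. We claim that $s_N=0$ implies $\|\nabla f(x)\|>1/8$. Suppose otherwise. For $r<N$,
$$\nabla_{y_r}f=\frac\lambda2y_r+\frac1n\sum_{i\in P_{r+1}}\partial_1\varphi(\tilde s_{r+1,i},s_{r+1})\,\omega_i.$$
By orthogonality of the $\omega_i$, the second term has norm at most $C_0\sqrt{\lambda/n}$. Thus $\sqrt\lambda\|y_r\|\le1/4+2C_0/\sqrt n\le1$. The Cauchy–Schwarz and Bessel inequalities give
$$\frac1n\sum_i|\langle\omega_i,y_r\rangle|\le\frac1{\sqrt n}.$$
Consequently, for every $j$,
$$\left|\partial_{s_j}f(x)-\frac pn\,\partial_jF(s)\right|\le\frac{2C_0}{\sqrt n}\le\frac18.$$
Choosing $j$ with $|\partial_jF(s)|>1$ gives $|\partial_{s_j}f(x)|>1/8$, a contradiction.

Now replace $f_i(x)$ by $\frac{L\alpha^2}{3C_0\lambda}f_i(x/\alpha)$, where $\alpha=24C_0\lambda\epsilon/L$. The new functions are $L$-smooth and have $G_0=O(\epsilon^2)$. Their average has gradient norm above $\epsilon$ whenever block $N$ vanishes.

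The initial gap was at most $2C_0N$ and becomes at most $384C_0^2\lambda N\epsilon^2/L$. We may therefore take
$$N=\left\lfloor\frac{L\Delta}{384C_0^2\lambda\epsilon^2}\right\rfloor.$$
For small $c$, the hypotheses ensure $N\ge2$ and $H\ge1$. Lemma 4 gives a lower bound of $(N-1)H$ rounds. Substituting $\lambda$ and $H$ from Lemma 2 proves Theorem 1, and substituting them from Lemma 3 proves Theorem 2. ∎

**Proof of Corollary 1.** Take $\varphi(s,s')=(s-s')^2/2$, $\mu_0=7\lambda/\kappa\le1$ and $N=\lceil T/H\rceil+1$. Each $f_i$ is $7\lambda$-smooth and $\mu_0$-strongly convex. Multiplying by $L/(7\lambda)$ gives the required constants and leaves the ratio in the corollary unchanged.

Minimizing $f$ over the $y_r$ leaves
$$\frac12\sum_{r=1}^N\big[k_r(s_{r-1}-s_r)^2+\mu_0s_r^2\big],\qquad s_0=1,$$
with $1/8\le k_r\le1$. The upper bound follows by taking $y=0$. For the lower bound, use $\lambda\|y\|^2\ge\sum_i\langle\omega_i,y\rangle^2$ and
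$$\min_z\left\{\frac{(t+z)^2}{2n}+\frac{z^2}4\right\}=\frac{t^2}{2(n+2)},$$
which give $k_r\ge p/(n+2)$.

The minimizer satisfies $k_r(s_{r-1}-s_r)=\mu_0\sum_{j\ge r}s_j$. Solving backwards shows that every $s_r$ is positive. Put $g_r=\mu_0\sum_{j\ge r}s_j/s_r$. Then
$$s_{r-1}=\Big(1+\frac{g_r}{k_r}\Big)s_r,\qquad g_N=\mu_0,\qquad g_{r-1}\le\mu_0+\frac{g_r}{1+g_r}.$$
Backward induction gives $g_r\le2\sqrt{\mu_0}$. Hence the minimizer has $s_N\ge\exp(-16N\sqrt{\mu_0})$.

By Lemma 4 and strong convexity, $f(x)-f^\star\ge\frac{\mu_0}2\exp(-32N\sqrt{\mu_0})$ for every $x\in\mathcal S$. Since $f(0)-f^\star\le1/2$ and $N\le T/H+2$, the result follows. ∎

### 4.4 Proof of Theorem 3

**Lemma 5.** The output $Y=\mathrm{Avg}_\zeta(X)$ satisfies $JY=JX$ and, conditionally on the past, $\mathbb E\|Y-JY\|_F^2\le\zeta\|X\|_F^2$.

*Proof.* The updates are antisymmetric across links, so they preserve the mean.

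Consider one window with input $X'$. Obtain $\widetilde W$ from $\overline W$ by moving the weights of unkept pairs to the diagonal. The moved weights sum to at most $nR/M\le\rho/4$ in each row. Thus $\|\widetilde W-\overline W\|\le\rho/2$, and so $\|\widetilde W-J\|\le1-\rho/2$.

Let $r_{ij}=x_i'-\hat x_{i\to j}$. Whether a meeting occurs is decided before its compression call. Applying (1) at successive meetings therefore gives
$$\mathbb E\big[\|r_{ij}\|^2\,\mathbb 1\{\{i,j\}\text{ kept}\}\big]\le(1-\delta)^R\|x_i'\|^2.$$
The window outputs $\widetilde WX'+Z$, where row $i$ of $Z$ is $\sum_{j:\,\{i,j\}\text{ kept}}\overline W_{ij}(r_{ij}-r_{ji})$. Hence
$$\mathbb E\|Z\|_F^2\le4n(1-\delta)^R\|X'\|_F^2\le(\rho\sqrt\zeta/8)^2\|X'\|_F^2.$$

Let $\Gamma_k$ be the root mean square of the Frobenius disagreement after $k$ windows. Minkowski's inequality yields
$$\Gamma_{k+1}\le(1-\rho/4)\Gamma_k+\tfrac18\rho\sqrt\zeta\,\|X\|_F.$$
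The choice of $K$ gives $\Gamma_K\le\sqrt\zeta\|X\|_F$. ∎

Run (3) for $S=\lceil64L\Delta/\epsilon^2\rceil$ iterations, and draw $\mathsf s$ uniformly from $\{0,\dots,S-1\}$. Use
$$b=\max\Big\{1,\Big\lceil\frac{8\sigma}{n\epsilon}\Big\rceil\Big\},\qquad b_0=\max\Big\{1,\Big\lceil\frac{32\sigma^2}{n\epsilon^2}\Big\rceil\Big\},$$
$$\eta=\frac1{4L},\qquad\beta=\frac1{nb},\qquad\frac1\zeta=152\Big(S^2+\frac{S\sigma^2+G_0}{\epsilon^2}\Big).$$
Write $e_i^s=v_i^s-\nabla f_i(x_i^s)$, and define
$$\mathcal E_s=\mathbb E\|\bar e^s\|^2,\qquad U=\sum_{s<S}\mathbb E\|\bar v^s\|^2,\qquad\Xi=\max_{s\le S}\frac1n\mathbb E\|X^s-JX^s\|_F^2.$$
These quantities are finite by induction. Lemma 5 gives $\bar x^{s+1}=\bar x^s-\eta\bar v^s$.

*Estimation error.* Given the past and $X^{s+1}$, the increments $e_i^{s+1}-(1-\beta)e_i^s$ are independent and centred. Each has variance at most
$$\min\Big\{4\sigma^2,\ \frac{2\beta^2\sigma^2+2L^2\|x_i^{s+1}-x_i^s\|^2}b\Big\}.$$
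The first bound gives $\mathbb E\|e_i^s\|^2\le4S\sigma^2$ for $s<S$. The second gives
$$\mathcal E_{s+1}\le(1-\beta)\mathcal E_s+\beta\big[2\beta^2\sigma^2+2L^2(\eta^2\mathbb E\|\bar v^s\|^2+4\Xi)\big].$$
Summing,
$$\sum_{s<S}\mathcal E_s\le S\mathcal E_0+2S\beta^2\sigma^2+U/8+8SL^2\Xi.\tag{8}$$

*Descent.* Smoothness gives
$$f(\bar x^{s+1})\le f(\bar x^s)-\frac\eta2\|\nabla f(\bar x^s)\|^2-\frac{3\eta}8\|\bar v^s\|^2+\frac\eta2\|\bar v^s-\nabla f(\bar x^s)\|^2.$$
The last squared norm has expectation at most $2\mathcal E_s+2L^2\Xi$. Sum over $s$, and use (8), $\mathcal E_0\le\sigma^2/(nb_0)$ and the parameter choices. This yields
$$\sum_{s<S}\mathbb E\|\nabla f(\bar x^s)\|^2+\frac U2\le\frac{S\epsilon^2}4+18SL^2\Xi.\tag{9}$$

*Consensus.* We have $\|x_i^s-\eta v_i^s\|\le\frac54\|x_i^s\|+\eta\|e_i^s\|+\eta\|\nabla f_i(0)\|$ and $\mathbb E\|\bar x^s\|^2\le\eta^2SU$. Lemma 5 then implies
$$L^2\Xi\le\zeta\,(5L^2\Xi+SU+S\sigma^2+G_0).$$
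By the choice of $\zeta$, it follows that $19SL^2\Xi\le U/4+S\epsilon^2/4$. Combining this with (9),
$$\mathbb E\|\nabla f(\bar x^{\mathsf s})\|^2+L^2\Xi\le\epsilon^2/2.$$
The guarantee follows from $\|\nabla f(x_i)\|^2\le2\|\nabla f(\bar x)\|^2+2L^2\|x_i-\bar x\|^2$. The algorithm uses $b_0+S(b+KM)$ rounds, as claimed. ∎

### 4.5 Proof of Theorem 4

**Lemma 6.** Under the hypotheses of Theorem 4, any agent can deliver a vector $y$ to any agent $j$, with error at most $2^{1-l}\|y\|$, in $O(l\rho^{-1}\log^2n)$ rounds.

*Proof.* The source starts with share $y$, and all other shares are zero. Stack the shares as rows of $Y$, and put $\Gamma=\max_i\|y_i-\bar y\|$. A gossip round is
$$Y\leftarrow Y+(W^t-I)\mathcal Q(Y).$$
It preserves $\bar y$. Each row of the result differs from that of $W^tY$ by at most $2\chi\max_i\|y_i\|$, where $\chi=\sqrt{1-\delta}$.

Let $K'=\lceil\rho^{-1}\log(16\sqrt n)\rceil$. A product of $K'$ mixing matrices differs from $J$ by at most $1/16$ in the $\ell_1$ norm of each row. For small $c$ we have $\chi K'\le1/40$, so $(1+2\chi)^{K'}-1\le1/16$. After $K'$ rounds, the disagreement is therefore at most
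$$\frac\Gamma{16}+\frac{\Gamma+\|\bar y\|}{16}=\frac\Gamma8+\frac{\|\bar y\|}{16}.$$

Let $\mathcal V=\|\bar y\|+\Gamma/(8n)$ at the start of a cycle. Run $\lceil\log_8(64n)\rceil$ blocks of $K'$ rounds, after which the disagreement is at most $\mathcal V/8$. Agent $j$ then adds $ny_j$ to an accumulator and subtracts the same vector from its share.

The new mean is $\bar y-y_j$, of norm at most $\mathcal V/8$. Every share has norm at most $9n\mathcal V/8$, so the new disagreement is at most $5n\mathcal V/4$. Thus each cycle at least halves $\mathcal V$.

The accumulator plus $n\bar y$ always equals $y$, and initially $\mathcal V\le2\|y\|/n$. Running $l$ cycles proves the lemma. ∎

With two deliveries, agent 1 obtains $\nabla f_j(x)$ with error at most $2^{1-l}(3L\|x\|+\sqrt{nG_0})$. It uses this inexact oracle to run SPIDER (Fang et al., 2018), treating the agents as the components of a finite sum.

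Set $h=\epsilon/(40L\sqrt n)$ and $S=\lceil8\Delta/(h\epsilon)\rceil$. Take $S$ steps $x^{s+1}=x^s-hv^s/\|v^s\|$, staying put if $v^s=0$. When $n$ divides $s$, compute $v^s$ by averaging the answers of all agents. Otherwise, draw $j$ uniformly and add the oracle's value of $\nabla f_j(x^s)-\nabla f_j(x^{s-1})$ to $v^{s-1}$.

All iterates have norm at most $Sh$, so a logarithmic $l$ makes every oracle error at most $\epsilon/(80n)$. Between full averages, these errors total at most $\epsilon/40$. The sampling errors form a martingale with second moment at most $nL^2h^2=(\epsilon/40)^2$. Thus $\mathbb E\|v^s-\nabla f(x^s)\|\le\epsilon/20$.

Summing the inequality
$$f(x^{s+1})\le f(x^s)-h\|\nabla f(x^s)\|+2h\|v^s-\nabla f(x^s)\|+Lh^2/2$$
shows that a uniformly chosen iterate has expected gradient norm at most $\epsilon/4$. Its gradient norm is therefore at most $\epsilon/2$ with probability at least $1/2$.

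Repeat the run $m$ times. Estimate the full gradient at the $m$ candidates and at $0$, and return the point with the smallest estimate. Its expected squared gradient norm is at most
$$(0.53\epsilon)^2+2^{-m}(\sqrt{G_0}+\epsilon)^2.$$
This is at most $\epsilon^2$ for logarithmic $m$. Each run uses $O(n+S)$ deliveries, which gives the stated number of rounds. ∎

## 5 Conclusion

On time-varying expanders, span algorithms can keep DoCoM's asymptotic rate. In the ranges covered by (4), however, worst-case contractive compression costs $\widetilde\Theta(n/\delta)$ rounds per gradient step.

Three questions remain open: the exact dependence on a vanishing spectral gap, the randomized complexity between the ranges of Theorems 2 and 4, and the benefit of knowing the graph sequence in advance.
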